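\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assume}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Analysis of Smoothed Gradient Descent Ascent\\ without the Moreau Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed alternating gradient descent ascent (Smoothed-AGDA) is a single-loop method for nonconvex minimax optimization. Yang, Orvieto, Lucchi and He showed that, under the Polyak--\L{}ojasiewicz (PL) condition in the dual variable, it reaches an $\epsilon$-stationary point with $O(\kappa\epsilon^{-2})$ exact gradients or $O(\kappa^2\epsilon^{-4})$ stochastic gradients. Their proof tracks the Moreau envelope of the primal function. It relies on a minimax equality, three Lipschitz estimates for solution maps, and a dual error bound. We give a short, self-contained proof of the same theorem, with the same assumptions and stepsizes, that uses none of these. The proximal center is updated by a convex combination, so Jensen's inequality controls the primal function itself along the centers. The PL inequality is then used once, at a point where the algorithm queries a gradient.
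\end{abstract}

\section{Introduction}

Adversarial training, generative adversarial networks and robust learning lead to minimax problems
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}} f(x,y)
\end{equation}
in which $f$ is smooth but neither convex in $x$ nor concave in $y$. We work in the \emph{NC-PL setting}: $f$ is $l$-smooth and satisfies the PL condition in $y$ with constant $\mu$. We write $\kappa=l/\mu$ for the condition number and $\Phi(x)=\max_y f(x,y)$ for the primal function.

Smoothed-AGDA \citep{zhang2020single} takes one descent step and one ascent step on $\hat f(x,y;z)=f(x,y)+l\|x-z\|^2$, and then moves the center $z$ a fraction $\beta$ of the way to $x$. The main theorem of \citet[Section~4]{yang2022faster} bounds its sample complexity by $O(\kappa\epsilon^{-2}+\kappa^2\sigma^2\epsilon^{-4})$, where $\sigma^2$ is the gradient variance. Their companion bound for the method without smoothing is $O(\kappa^2\epsilon^{-2}+\kappa^4\sigma^2\epsilon^{-4})$.

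The proof of the main theorem uses the potential
\begin{equation}\label{eq:old}
\hat f(x,y;z)-2\Psi(y;z)+2P(z),\qquad
\Psi(y;z)=\min_x\hat f(x,y;z),\quad P(z)=\min_x\max_y\hat f(x,y;z).
\end{equation}
Most of the work comes from $P$, which is a Moreau envelope of $\Phi$. Its increments involve a saddle point of $\hat f(\cdot,\cdot;z)$. One has to follow that point as $z$ moves, and then relate it to the iterates through an error bound at a virtual ascent step. This raises the question: \emph{can the theorem be proved without locating the saddle point of the auxiliary problem?}

\subsection{Contributions}

We show that it can. We replace \eqref{eq:old} by
\[
\hat f(x,y;z)-2\Psi(y;z)+4\Phi(z).
\]
At first sight $\Phi$ is a poor substitute for its envelope, since its smoothness constant can be of order $\kappa l$. But we never differentiate it. The function $\Phi+\frac l2\|\cdot\|^2$ is convex, whatever the value of $\kappa$, and the new center is $(1-\beta)z+\beta x$. Jensen's inequality therefore bounds the increment of $\Phi$ by a linear term plus $\beta$ times the primal-dual gap of $\hat f$ at the current point (Lemma~\ref{lem:jensen}). The linear term cancels exactly against one from $\Psi$, and the PL inequality bounds the dual part of the gap directly.

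The complete proof consists of two lemmas of a few lines each and one descent computation. It treats exact and stochastic gradients together, and it assumes only the textbook inequalities for smooth and strongly convex functions. Table~\ref{tab:compare} lists what has been removed.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Here $x^*(y,z)$ minimizes $\hat f(\cdot,y;z)$ and $x^*(z)$ minimizes $\max_y\hat f(\cdot,y;z)$.}
\label{tab:compare}
\vspace{0.6em}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient} & \citet[Appendix~C]{yang2022faster} & \textbf{This paper}\\
\midrule
Descent estimate for the Moreau envelope $P$ & used & not used\\
Equality $P(z)=\max_y\Psi(y;z)$, with attainment & used & not used\\
Lipschitz estimates for $x^*(y,z)$ and $x^*(z)$ & three & none\\
Dual error bound & used & not used\\
Point at which the PL inequality is applied & a virtual iterate & $(x_{t+1},y_t)$\\
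\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Analyses of smoothed GDA.}
The smoothing scheme and the potential \eqref{eq:old} come from \citet{zhang2020proximal} for linearly constrained problems and \citet{zhang2020single} for nonconvex-concave problems. The work closest to ours is \citet{yang2022faster}, whose theorem we reprove, and \citet{laguel2024high}, who derive a high-probability version from the same potential. \citet{li2022nonsmooth} and \citet{zheng2023universal} extend the error-bound approach to Kurdyka--\L{}ojasiewicz conditions. \citet{li2026smoothing} give a streamlined analysis in the concave case, also with a potential of the form \eqref{eq:old}. We know of no earlier proof of the theorem that avoids $P$ and the error bound.

\paragraph{Ideas we borrow.}
We keep the part $\hat f-2\Psi$ of the potential. Lemma~\ref{lem:dual} is a one-sided form of the known smoothness of $\Psi$ (cf.\ \citealp{zhang2020single}), which we prove directly. Weak convexity of $\Phi$ is standard \citep{lin2020gradient}, and so is the use of convexity along a segment to obtain descent; see, e.g., \citet{nesterov2013gradient}. Analyses of multi-loop proximal point methods commonly telescope $\Phi$ along the centers, with the gap of each subproblem as the error; an example is Catalyst-AGDA in \citet[Appendix~D]{yang2022faster}. That paper also bounds such a gap by gradient norms when it translates between stationarity measures. Our contribution is to carry this accounting over to the single-loop method by applying Jensen's inequality to its averaging step.

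\paragraph{Lower bounds in the NC-PL setting.}
For stationarity measured by $\|\nabla\Phi\|$, \citet{pan2026lower} show that deterministic first-order methods need $\Omega(\kappa\epsilon^{-2})$ queries. \citet{ha2026suboptimal} shows that stochastic GDA without smoothing, with a fixed stepsize ratio and nonincreasing stepsizes, needs $\Omega(\kappa^2\epsilon^{-2}+\kappa^4\sigma^2\epsilon^{-4})$ iterations.

\section{Preliminaries}

\paragraph{Notations.}
All norms are Euclidean. The functions $\Phi$, $\hat f$ and $\Psi$ are as in the introduction, and $x^*(y,z)$ is the minimizer of $\hat f(\cdot,y;z)$. The primal-dual gap of the auxiliary function is
\begin{equation}\label{eq:gap}
\gap(x,y;z)\triangleq\max_{\tilde y}\hat f(x,\tilde y;z)-\min_{\tilde x}\hat f(\tilde x,y;z)
=\Phi(x)+l\|x-z\|^2-\Psi(y;z).
\end{equation}
Our assumptions are those of \citet{yang2022faster}.

\begin{assume}[Lipschitz Smooth]\label{as:smooth}
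The function $f$ is differentiable, and for all $x_1,x_2,y_1,y_2$, both
$\|\nabla_xf(x_1,y_1)-\nabla_xf(x_2,y_2)\|$ and $\|\nabla_yf(x_1,y_1)-\nabla_yf(x_2,y_2)\|$
are at most $l(\|x_1-x_2\|+\|y_1-y_2\|)$.
\end{assume}

\begin{assume}[PL Condition in $y$]\label{as:pl}
The maximum defining $\Phi(x)$ is attained for each $x$, and for some $\mu>0$,
\[
\|\nabla_yf(x,y)\|^2\ge2\mu[\Phi(x)-f(x,y)]\qquad\text{for all }x,y.
\]
\end{assume}

\begin{assume}[Stochastic Gradients]\label{as:noise}
At each $(x,y)$, the estimators $G_x(x,y,\xi)$ and $G_y(x,y,\xi)$ have means $\nabla_xf(x,y)$ and $\nabla_yf(x,y)$, and each has variance at most $\sigma^2$.
\end{assume}

As in that paper, $\Phi^*\triangleq\inf_x\Phi(x)$ is finite and $\kappa\ge1$. The latter is automatic unless $f$ is independent of $y$, because smoothness gives $\|\nabla_yf(x,y)\|^2\le2l[\Phi(x)-f(x,y)]$.

\begin{definition}[Stationarity Measure]
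A random pair $(\hat x,\hat y)$ is an $(\epsilon_1,\epsilon_2)$-stationary point of $f$ if $\E\|\nabla_xf(\hat x,\hat y)\|\le\epsilon_1$ and $\E\|\nabla_yf(\hat x,\hat y)\|\le\epsilon_2$.
\end{definition}

\section{Stochastic Smoothed AGDA}

\begin{algorithm}[h]
\caption{Stochastic Smoothed-AGDA \citep{zhang2020single,yang2022faster}}
\label{alg}
\begin{algorithmic}[1]
\STATE Input: $(x_0,y_0,z_0)$ and parameters $\tau_1,\tau_2,p,\beta>0$
\FOR{$t=0,1,\dots,T-1$}
\STATE Draw fresh independent samples $\xi_1^t,\xi_2^t$
\STATE $x_{t+1}=x_t-\tau_1[G_x(x_t,y_t,\xi_1^t)+p(x_t-z_t)]$
\STATE $y_{t+1}=y_t+\tau_2G_y(x_{t+1},y_t,\xi_2^t)$
\STATE $z_{t+1}=z_t+\beta(x_{t+1}-z_t)$
\ENDFOR
\STATE Output: $(\hat x,\hat y)=(x_t,y_t)$ with $t$ uniform in $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

We measure the progress of Algorithm~\ref{alg} by
\[
M_t\triangleq\|\nabla_xf(x_t,y_t)\|^2+\kappa\|\nabla_yf(x_t,y_t)\|^2 .
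\]
Part (b) below is the theorem of \citet{yang2022faster}. It follows from part (a) by substitution.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}, \ref{as:pl} and \ref{as:noise} hold, and run Algorithm~\ref{alg} with $p=2l$ from any $(x_0,y_0,z_0)$. Put $\Delta=\Phi(z_0)-\Phi^*$ and $b_0=2\gap(x_0,y_0;z_0)$.

\smallskip\noindent\textbf{(a)} If $\tau_1\le\frac1{3l}$, $\tau_2\le\frac{\tau_1}{12}$ and $\beta\le\frac{\mu\tau_2}{16}$, then
\[
\frac1T\sum_{t=0}^{T-1}\E M_t\le\frac{8l}{\beta}\left[\frac{4\Delta+b_0}{T}+3l\tau_1^2\sigma^2\right].
\]

\noindent\textbf{(b)} If
$\tau_1=\min\big\{\frac{\sqrt\Delta}{2\sigma\sqrt{Tl}},\frac1{3l}\big\}$,
$\tau_2=\min\big\{\frac{\sqrt\Delta}{96\sigma\sqrt{Tl}},\frac1{144l}\big\}$ and
$\beta=\frac{\tau_2\mu}{1600}$, then
\[
\frac1T\sum_{t=0}^{T-1}\E M_t\le\frac{c_0l\kappa}{T}[\Delta+b_0]
+\frac{c_1\kappa\sqrt l\,b_0}{\sqrt{\Delta T}}\sigma
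+\frac{c_2\kappa\sqrt{l\Delta}}{\sqrt T}\sigma
\]
for absolute constants $c_0,c_1,c_2$.
\end{theorem}

The formulas in (b) presuppose $\Delta>0$. When $\sigma=0$, each minimum is read as its second entry.

\begin{remark}
Once the bound is at most $\epsilon^2$, the output is an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of $f$. Treating $b_0$ as $O(\Delta)$ gives the sample complexity
$O\big(\frac{l\kappa\Delta}{\epsilon^2}+\frac{l\kappa^2\Delta\sigma^2}{\epsilon^4}\big)$
stated by \citet{yang2022faster}.
\end{remark}

\begin{remark}
The PL inequality enters only in \eqref{eq:pl}, at the point $(x_{t+1},y_t)$, so it need only hold along the trajectory. It may even hold approximately. Suppose that, for some $0<\mu\le l$ and $\delta\ge0$, almost surely
\[
\Phi(x_{t+1})-f(x_{t+1},y_t)\le\tfrac1{2\mu}\|\nabla_yf(x_{t+1},y_t)\|^2+\delta\qquad\text{for all }t.
\]
Then the right side of \eqref{eq:descent} gains $4\beta\delta$, and both bounds of the theorem hold with $32l\delta$ added.
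\end{remark}

\section{Conclusion}

The NC-PL rates of Smoothed-AGDA follow from a potential that contains the primal function in place of its Moreau envelope. With this choice the saddle point of the auxiliary problem never appears, and the estimates that were needed to track it can be dropped. Lemma~\ref{lem:jensen} uses neither concavity nor the PL condition, so it may also shorten the constrained and high-probability analyses of smoothed methods. We have not pursued this here.

\appendix

\section{Useful Lemmas}

This section uses only Assumption~\ref{as:smooth} and the finiteness of $\Phi$. Integrating the gradient along a segment gives
\begin{equation}\label{eq:taylor}
\big|f(x+s,y+v)-f(x,y)-\langle\nabla_xf(x,y),s\rangle-\langle\nabla_yf(x,y),v\rangle\big|
\le\tfrac l2(\|s\|+\|v\|)^2 .
\end{equation}
The function $f(\cdot,y)+\frac l2\|\cdot-z\|^2$ is convex, and $\hat f(\cdot,y;z)$ is $l$-strongly convex and $3l$-smooth. In particular, $x^*(y,z)$ is well defined and
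\begin{equation}\label{eq:sc}
\tfrac l2\|x-x^*(y,z)\|^2\le\hat f(x,y;z)-\Psi(y;z)\le\tfrac1{2l}\|\nabla_x\hat f(x,y;z)\|^2 .
\end{equation}

\begin{lemma}[Averaging step]\label{lem:jensen}
For any $x,y,z$ and $\beta\in[0,1]$, with $u=x^*(y,z)$ and $w=\beta(x-z)$,
\[
\Phi(z+w)-\Phi(z)\le l\langle z-u,w\rangle+\beta\gap(x,y;z).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sc}, $\Phi(z)\ge f(z,y)=\hat f(z,y;z)\ge\Psi(y;z)+\frac l2\|z-u\|^2$. The function $\Phi+\frac l2\|\cdot-z\|^2$ is a maximum of convex functions, so it is convex. Jensen's inequality at $z+w=(1-\beta)z+\beta x$, the bound on $\Phi(z)$, and \eqref{eq:gap} give
\[
\Phi(z+w)-\Phi(z)\le\beta\Big[\Phi(x)+\tfrac l2\|x-z\|^2-\Phi(z)\Big]
\le\beta\Big[\gap(x,y;z)-\tfrac l2\|x-z\|^2-\tfrac l2\|z-u\|^2\Big].
\]
Finally, $-\frac12\|x-z\|^2-\frac12\|z-u\|^2\le\langle z-u,x-z\rangle$.
\end{proof}

\begin{lemma}[Lower bound on the dual function]\label{lem:dual}
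For any $y,z,v,w$, with $u=x^*(y,z)$,
\[
\Psi(y+v;z+w)-\Psi(y;z)\ge\langle\nabla_yf(u,y),v\rangle+2l\langle z-u,w\rangle-l(\|v\|+\|w\|)^2 .
\]
\end{lemma}

\begin{proof}
For any $s$, apply \eqref{eq:taylor} at $(u,y)$ and expand $l\|(u-z)+(s-w)\|^2$. The terms linear in $s$ cancel because $\nabla_xf(u,y)+2l(u-z)=0$, and we obtain
\[
\hat f(u+s,y+v;z+w)\ge\Psi(y;z)+\langle\nabla_yf(u,y),v\rangle+2l\langle z-u,w\rangle
+l\|s-w\|^2-\tfrac l2(\|s\|+\|v\|)^2 .
\]
Since $\|s\|\le\|s-w\|+\|w\|$, we have $\frac12(\|s\|+\|v\|)^2\le\|s-w\|^2+(\|v\|+\|w\|)^2$. Substitute this and minimize over $s$.
\end{proof}

\section{Proofs for Stochastic Smoothed AGDA}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We define the potential, bound its change over one iteration, and compare the decrease with $M_t$. The conditions in (a) and $\mu\le l$ imply $l\tau_2\le\frac1{36}$ and $\beta\le\frac{l\tau_2}{16}<\frac15$.

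\medskip\noindent\textbf{Potential function.}
Let
\begin{align*}
V(x,y,z)&\triangleq\hat f(x,y;z)-2\Psi(y;z)+4\Phi(z)-3\Phi^*\\
&=[\hat f(x,y;z)-\Psi(y;z)]+[\Phi(z)-\Psi(y;z)]+3[\Phi(z)-\Phi^*],
\end{align*}
and $V_t=V(x_t,y_t,z_t)$. Each bracket is nonnegative, the second because $\Psi(y;z)\le f(z,y)$. By \eqref{eq:gap}, both $\hat f(x,y;z)-\Psi(y;z)$ and $\Phi^*-\Psi(y;z)$ are at most $\gap(x,y;z)$. Hence
\begin{equation}\label{eq:ends}
V_t\ge0,\qquad V_0\le4\Delta+b_0 .
\end{equation}
Fix $t$, and let $\E_t$ be the expectation conditional on all samples drawn before iteration $t$. Write $(x,y,z)$ and $(x',y',z')$ for the iterates at times $t$ and $t+1$, and set
\[
g=\nabla_x\hat f(x,y;z),\quad h=\nabla_yf(x',y),\quad r=x'-z,\quad u=x^*(y,z),\quad D=\hat f(x',y;z)-\Psi(y;z)\ge0 .
\]

\medskip\noindent\textbf{Primal descent.}
We have $\E_t(x'-x)=-\tau_1g$ and $\E_t\|x'-x\|^2\le\tau_1^2(\|g\|^2+\sigma^2)$. Since $\hat f(\cdot,y;z)$ is $3l$-smooth and $3l\tau_1\le1$,
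\begin{equation}\label{eq:primal}
\E_tV(x',y,z)-V_t=\E_t\hat f(x',y;z)-\hat f(x,y;z)\le-\tfrac{\tau_1}2\|g\|^2+\tfrac32l\tau_1^2\sigma^2 .
\end{equation}
Together with the upper bound in \eqref{eq:sc}, this also gives
\begin{equation}\label{eq:D}
\E_tD\le\tfrac1{2l}\|g\|^2+\tfrac32l\tau_1^2\sigma^2 .
\end{equation}

\medskip\noindent\textbf{Dual ascent and averaging.}
By the PL inequality,
\begin{equation}\label{eq:pl}
\gap(x',y;z)=D+\Phi(x')-f(x',y)\le D+\tfrac1{2\mu}\|h\|^2 .
\end{equation}
Put $v=y'-y$ and $w=z'-z=\beta r$, so that $x'-z'=(1-\beta)r$. Then \eqref{eq:taylor}, Lemma~\ref{lem:dual}, and Lemma~\ref{lem:jensen} with \eqref{eq:pl} give, respectively,
\begin{align*}
\hat f(x',y';z')-\hat f(x',y;z)&\le\langle h,v\rangle+\tfrac l2\|v\|^2-(2-\beta)\beta l\|r\|^2,\\
-2[\Psi(y';z')-\Psi(y;z)]&\le-2\langle\nabla_yf(u,y),v\rangle-4l\langle z-u,w\rangle+4l\|v\|^2+4\beta^2l\|r\|^2,\\
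4[\Phi(z')-\Phi(z)]&\le4l\langle z-u,w\rangle+4\beta D+\tfrac{2\beta}\mu\|h\|^2 .
\end{align*}
Add the three lines. The terms $\langle z-u,w\rangle$ cancel. Given $x'$, the vector $v$ has mean $\tau_2h$ and second moment at most $\tau_2^2(\|h\|^2+\sigma^2)$. Also, by Young's inequality and $\|h-\nabla_yf(u,y)\|^2\le l^2\|x'-u\|^2\le2lD$,
\[
\langle h-2\nabla_yf(u,y),h\rangle=-\|h\|^2+2\langle h-\nabla_yf(u,y),h\rangle\le-\tfrac12\|h\|^2+4lD .
\]
Therefore
\begin{align*}
\E_t[V_{t+1}-V(x',y,z)]\le{}&-\Big(\tfrac{\tau_2}2-\tfrac92l\tau_2^2-\tfrac{2\beta}\mu\Big)\E_t\|h\|^2-(2-5\beta)\beta l\,\E_t\|r\|^2\\
&+4(l\tau_2+\beta)\E_tD+\tfrac92l\tau_2^2\sigma^2 .
\end{align*}
Here $\frac92l\tau_2^2$ and $\frac{2\beta}\mu$ are each at most $\frac{\tau_2}8$, while $2-5\beta\ge1$ and $4(l\tau_2+\beta)\le\frac{l\tau_1}2$. By \eqref{eq:D}, the term in $D$ is thus at most $\frac{\tau_1}4\|g\|^2+\frac14l\tau_1^2\sigma^2$. Adding \eqref{eq:primal} and using $\frac92\tau_2^2\le\frac1{32}\tau_1^2$, we get
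\begin{equation}\label{eq:descent}
\tfrac{\tau_1}4\|g\|^2+\tfrac{\tau_2}4\E_t\|h\|^2+\beta l\,\E_t\|r\|^2\le V_t-\E_tV_{t+1}+2l\tau_1^2\sigma^2 .
\end{equation}

\medskip\noindent\textbf{Stationarity measure.}
Since $\E_tr=x-z-\tau_1g$, we have
\[
\nabla_xf(x,y)=g-2l(x-z)=(1-2l\tau_1)g-2l\,\E_tr .
\]
Moreover, $\|\nabla_yf(x,y)\|\le\|h\|+l\|x'-x\|$. Squaring both relations and taking $\E_t$ gives
\[
M_t\le2\|g\|^2+8l^2\E_t\|r\|^2+2\kappa\E_t\|h\|^2+2\kappa l^2\tau_1^2(\|g\|^2+\sigma^2).
\]
The total coefficient of $\|g\|^2$ is at most $3\kappa$. Multiply by $\frac\beta{8l}$, and use $\frac{\beta\kappa}l=\frac\beta\mu\le\frac{\tau_2}{16}$ and then \eqref{eq:descent}:
\begin{equation}\label{eq:final}
\tfrac\beta{8l}M_t\le\tfrac{3\tau_2}{128}\|g\|^2+\tfrac{\tau_2}{64}\E_t\|h\|^2+\beta l\,\E_t\|r\|^2+\tfrac{l\tau_2}{64}\,l\tau_1^2\sigma^2
\le V_t-\E_tV_{t+1}+3l\tau_1^2\sigma^2 .
\end{equation}

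\medskip\noindent\textbf{Summing up.}
By \eqref{eq:ends}, \eqref{eq:final} and induction, each $\E V_t$ is finite. Take expectations in \eqref{eq:final}, sum over $t<T$, and apply \eqref{eq:ends}. This proves (a).

In (b) we have $\tau_2=\tau_1/48$ and $\beta=\mu\tau_2/1600$. So (a) applies, and $8l/\beta=C\kappa/\tau_1$ with $C=8\cdot48\cdot1600$. Since $1/\tau_1\le3l+2\sigma\sqrt{Tl/\Delta}$ and $\tau_1\sigma\le\frac12\sqrt{\Delta/(Tl)}$,
\[
\frac1T\sum_{t=0}^{T-1}\E M_t\le C\kappa\left[\frac{3l(4\Delta+b_0)}T+\frac{2\sqrt l\,(4\Delta+b_0)}{\sqrt{\Delta T}}\sigma+\frac{3\sqrt{l\Delta}}{2\sqrt T}\sigma\right].
\]
This is (b) with $c_0=12C$, $c_1=2C$ and $c_2=10C$.
\end{proof}

\end{document}
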